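\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\Semi}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sinf}{\mathbb{S}^\infty}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\lfp}{\mathbf{lfp}}
\newcommand{\gfp}{\mathbf{gfp}}
\newcommand{\fp}{\mathbf{fp}}
\newcommand{\ext}[1]{[\![#1]\!]}

\title{Sums of Proof Trees for Fixed-Point Logic on Infinite Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

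\begin{abstract}
The Sum-of-Proof-Trees Theorem of Gr\"adel and Tannen identifies the semiring value of a first-order sentence on a finite universe with the sum of the values of its proof trees. For suitable semirings it has been extended to infinite universes and, separately, to fixed-point logic (LFP). We determine the absorptive semirings with infinitary operations in which it holds for full LFP on arbitrary universes. Two laws are necessary and sufficient: strong distributivity and a law for infinite paths. For fully continuous absorptive semirings we analyse both laws through the lattice of idempotents. Strong distributivity holds exactly when this lattice is completely distributive and infinitary powers commute with sums. The path law then follows, unless the lattice has the real unit interval as a complete quotient. For every completely distributive lattice with such a quotient we construct a semiring where both earlier extensions hold, although some LFP-sentence on a countable universe has a non-zero value and no proof tree. As an application, the theorem holds for LFP on all countable universes in the Viterbi, tropical and {\L}ukasiewicz semirings.
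\end{abstract}

\section{Introduction}

\textbf{Semiring provenance}, which goes back to Green, Karvounarakis, and Tannen \cite{GKT}, replaces truth values by elements of a commutative semiring. Such a value may be a cost, a confidence score, a clearance level, or a polynomial that records the use of atomic facts. These readings rest on the \emph{Sum-of-Proof-Trees Theorem} of Gr\"adel and Tannen \cite{GT}. For every semiring interpretation $\pi$ on a finite universe and every sentence $\psi$ of first-order logic (FO), it states that
\begin{equation}\tag{SPT}
\pi\ext\psi=\sum_{\Tt\in T(\psi)}\pi(\Tt),
\end{equation}
where $T(\psi)$ is the set of proof trees and $\pi(\Tt)$ is the product of the values at the leaves of $\Tt$.

The theorem has been extended in two directions. Dannert, Gr\"adel, Naaf, and Tannen \cite{DGNT} proved it for the logic LFP, with arbitrarily nested least and greatest fixed points, on \emph{finite universes} and in fully continuous absorptive semirings. Brinke, Gr\"adel, Mrkonji\'c, and Naaf \cite{BGMN} proved it on infinite universes for \emph{first-order logic}, assuming that infinite products distribute over infinite sums (strong distributivity). Neither result covers fixed points on infinite universes, as they arise for instance in safety and liveness properties of infinite-state systems.

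\medskip\noindent\textbf{Fixed points on infinite universes.}
One might expect that the hypotheses of the two extensions, taken together, give (SPT) in this case. We show that they do not, and we identify what is missing.
\begin{itemize}
\item In an absorptive semiring with infinitary operations (Definition~\ref{def:complete}), (SPT) holds for LFP on all universes if, and only if, the semiring is strongly distributive and satisfies a \emph{path law}. There is an equally exact statement for every infinite cardinal bound on the ranges of universal quantifiers. For sentences without greatest fixed points, neither absorption nor the path law is needed (Theorem~\ref{thm:main}).
\item A fully continuous absorptive semiring is strongly distributive if, and only if, its idempotents form a completely distributive lattice and $(\sum_j s_j)^\infty=\sum_j s_j^\infty$ for all families $(s_j)$ (Theorem~\ref{thm:idem}). Within this class, this describes the semirings in which the first-order theorem holds on all universes.
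\item There is a strongly distributive, fully continuous absorptive semiring in which a sentence with one greatest fixed point has, on a countable universe, a non-zero value and no proof tree (Theorem~\ref{thm:counter}).
\item A non-trivial completely distributive lattice is the lattice of idempotents of such a counterexample if, and only if, it has a complete homomorphism onto $[0,1]$. For all other lattices of idempotents, and fully continuous absorptive semirings, (SPT) for FO on all universes implies (SPT) for LFP on all universes (Theorem~\ref{thm:dichotomy}).
\end{itemize}
In Sect.~\ref{sec:app} we apply this to the usual semirings. In the Viterbi, tropical and {\L}ukasiewicz semirings, (SPT) holds for LFP on precisely the countable universes. In every fully continuous absorptive semiring it holds on all universes for interpretations with finitely many distinct values, which contains the theorem of \cite{DGNT}. We also describe proof trees by dual indeterminates when each of infinitely many facts has its own token.

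\medskip\noindent\textbf{Earlier ideas.}
The first-order steps of our induction are those of \cite{GT,BGMN}. Expanding fixed points into derivation trees is a standard method, used for Datalog in \cite{GKT} and for greatest solutions of finite polynomial systems by Naaf \cite{Naaf}. Truncated strategies are a main tool of \cite{DGNT}. Our path law is a semiring analogue of the description of distributivity in Boolean algebras by games of length $\omega$, see Jech \cite{Jech}. Games for nested fixed points over continuous lattices, with lattice elements as part of the positions, were developed by Baldan et al.\ \cite{BKMP}. We work in ZFC throughout.

\section{Complete Semirings}

All semirings are commutative, satisfy $0\ne1$, and are \emph{naturally ordered}: the relation $s\le t$, meaning that $s+r=t$ for some $r$, is a partial order. A semiring is \emph{absorptive} if $s+st=s$ for all $s,t$. For infinite universes we use the following variant of the infinitary semirings of \cite{BGMN}.

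\begin{definition}\label{def:complete}
Let $\Semi$ be a semiring in which every directed set has a supremum, and let $\sum_{i\in I}s_i$ be the supremum of the finite subsums. We call $\Semi$ \emph{complete} if it is equipped with a product $\prod$ of arbitrary families which extends the finite product and satisfies the following conditions.
\begin{enumerate}
\item[(C1)] For every map $f:I\to K$ we have $\prod_{i\in I}s_i=\prod_{k\in K}\prod_{i\in f^{-1}(k)}s_i$, and likewise for sums.
\item[(C2)] If $s_i\le t_i$ for all $i$, then $\prod_i s_i\le\prod_i t_i$.
\item[(C3)] $s\cdot\sum_j t_j=\sum_j st_j$.
\end{enumerate}
\end{definition}

By (C1), a product with a factor $0$ is $0$. If $\Semi$ is complete and absorptive, then sums are suprema, so $\Semi$ is a complete lattice. Its greatest element is $1$, and a product lies below each of its subproducts.

\begin{definition}
A \emph{fully continuous absorptive semiring} is an absorptive semiring whose order is a complete lattice and whose two operations commute, in each argument, with suprema and infima of non-empty chains. We always equip it with the product $\prod_{i\in I}s_i:=\inf\{\prod_{i\in I_0}s_i: I_0\subseteq I\text{ finite}\}$.
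\end{definition}

These are the infinitary absorptive semirings of \cite{GT}. A map between complete lattices that preserves suprema of non-empty chains preserves suprema of directed sets \cite{Mar}, and dually. Hence both operations commute with suprema of upward directed sets and with infima of downward directed sets. We refer to this as \emph{continuity}. It gives (C1) and (C3), and (C2) is clear, so these semirings are complete.

\paragraph{Application semirings.}
The following are fully continuous and absorptive.
\begin{itemize}
\item The Viterbi semiring $\mathbb V=([0,1],\max,\cdot,0,1)$ and the isomorphic tropical semiring $\mathbb T=([0,\infty],\min,+,\infty,0)$.
\item The {\L}ukasiewicz semiring $\mathbb L=([0,1],\max,\odot,0,1)$, where $s\odot t=\max(0,s+t-1)$.
\item Every non-trivial \emph{completely distributive} lattice, that is, a complete lattice in which arbitrary meets distribute over arbitrary joins. This includes the min-max semirings on complete chains.
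\end{itemize}

\paragraph{Two laws.}
The first law concerns choices that are made independently of each other.

\begin{definition}
Let $\kappa$ be an infinite cardinal. A complete semiring is \emph{$\kappa$-distributive} if
\[
\prod_{i\in I}\ \sum_{j\in J_i}s_{ij}=\sum_{f}\ \prod_{i\in I}s_{if(i)}
\]
whenever $|I|\le\kappa$. Here the sets $J_i$ are arbitrary and $f$ ranges over the functions on $I$ with $f(i)\in J_i$. The semiring is \emph{strongly distributive} if this holds for all $\kappa$.
\end{definition}

For finite $I$ the identity follows from (C1) and (C3). In absorptive semirings the inequality $\ge$ follows from (C2). A non-absorptive example of a strongly distributive semiring is $\N^\infty=\N\cup\{\infty\}$, with the operations obtained from cardinal arithmetic by identifying all infinite cardinals.

The second law concerns choices that depend on earlier ones. A \emph{weighted tree} is a rooted tree, of arbitrary branching and with all nodes at finite depth, in which each node $t$ other than the root $\varepsilon$ has a weight $c_t\in\Semi$. We write $t\to t'$ if $t'$ is a child of $t$. For families $x=(x_t)$ of semiring elements, ordered pointwise, we define an operator $\Phi$, and we define the family $y$ of \emph{path sums}:
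\begin{equation}\label{eq:phi}
\Phi(x)_t:=\sum_{t\to t'}c_{t'}x_{t'},\qquad\qquad
y_t:=\sum_{t\to t_1\to t_2\to\cdots}\ \prod_{n\ge1}c_{t_n}.
\end{equation}
The second sum ranges over the infinite paths from $t$. By (C1) and (C3) we have $\Phi(y)=y$.

\begin{definition}
A complete absorptive semiring satisfies the \emph{path law} if, in every weighted tree, $x\le\Phi(x)$ implies $x_\varepsilon\le y_\varepsilon$.
\end{definition}

\begin{proposition}\label{prop:omega}
The path law implies $\aleph_0$-distributivity.
\end{proposition}

\begin{proof}
Let $I=\N$ and consider the tree of all sequences $t=(j_0,\dots,j_{n-1})$ with $j_i\in J_i$. Put $x_t:=\prod_{i\ge n}\sum_j s_{ij}$ and, for $n\ge1$, put $c_t:=s_{n-1,j_{n-1}}$. Then $x=\Phi(x)$, and $x_\varepsilon\le y_\varepsilon$ is the required inequality.
\end{proof}

\section{Fixed-Point Logic Interpreted in Complete Semirings}

\subsection{Semiring interpretations}

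Let $\tau$ be a finite relational vocabulary and $A$ a non-empty set. An \emph{$\Semi$-interpretation} is a map $\pi:\Lit_A(\tau)\to\Semi$ on the atoms and negated atoms over $A$. Equalities and inequalities receive their truth values $0$ and $1$.

Formulae are in negation normal form. They are built from literals by $\lor,\land,\exists,\forall$ and by fixed-point formulae $[\fp\,R\bar x.\,\phi](\bar y)$, where $\fp\in\{\lfp,\gfp\}$ and $R$ occurs only positively in $\phi$. As usual, no relation variable is bound twice, and the free first-order variables of $\phi$ are among $\bar x$ (parameters are made arguments of $R$). The fragment without $\gfp$ is posLFP. Sentences may contain elements of $A$.

Disjunctions and existential quantifiers are evaluated by sums, conjunctions and universal quantifiers by products. For $R$ of arity $k$, the formula $\phi$ induces a monotone operator on functions $g:A^k\to\Semi$, namely
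\[
F_\phi(g)(\bar b):=\pi[R\mapsto g]\ext{\phi(\bar b)}.
\]
Following \cite{DGNT}, the value of $[\fp\,R\bar x.\,\phi](\bar a)$ is $\fp(F_\phi)(\bar a)$. Least fixed points exist in all complete semirings, by transfinite iteration from $0$. Greatest fixed points exist in the absorptive ones, by transfinite iteration from $1$.

To state cardinality bounds exactly, we also admit quantifiers $\forall x\in B$ for subsets $B\subseteq A$, evaluated by a product over $B$. The ordinary quantifier is the case $B=A$. A sentence has \emph{width at most $\kappa$} on $A$ if each of its universal quantifiers ranges over at most $\kappa$ elements. In particular this holds whenever $|A|\le\kappa$.

\subsection{Intermezzo: Equation Systems}

A \emph{$\kappa$-system} consists of a set $V$ of types and a set $U_v$ of rules for each $v\in V$. A rule $u$ has a coefficient $c_u\in\Semi$ and a family of types $(v_{u,\ell})_{\ell\in L_u}$ with $|L_u|\le\kappa$. The system defines an operator on functions $g:V\to\Semi$ by
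\[
F(g)(v):=\sum_{u\in U_v}c_u\prod_{\ell\in L_u}g(v_{u,\ell}).
\]
A \emph{derivation from $v$} is a tree whose root has type $v$, in which every node of type $w$ carries a rule $u\in U_w$ and has one child, of type $v_{u,\ell}$, for each $\ell\in L_u$. The value $\val(D)$ of a derivation $D$ is the product of the coefficients at all its nodes. It is \emph{well-founded} if it has no infinite branch.

\begin{proposition}\label{prop:systems}
Let $F$ be the operator of a $\kappa$-system over a $\kappa$-distributive complete semiring $\Semi$.
\begin{enumerate}
\item $\lfp(F)(v)$ is the sum of the values of the well-founded derivations from $v$.
\item If $\Semi$ is absorptive and satisfies the path law, then $\gfp(F)(v)$ is the sum of the values of all derivations from $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each type $w$, let $\mathcal D(w)$ be any set of derivations from $w$, and let $g(w):=\sum_{D\in\mathcal D(w)}\val(D)$. By $\kappa$-distributivity,
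\begin{equation}\label{eq:step}
F(g)(v)=\sum_{u\in U_v}\ \sum_{(D_\ell)_{\ell\in L_u}}c_u\prod_{\ell\in L_u}\val(D_\ell),
\end{equation}
where $D_\ell$ ranges over $\mathcal D(v_{u,\ell})$. This is the sum of the values of those derivations from $v$ whose immediate subtrees belong to the given sets.

(1) The rank of a well-founded derivation is the least ordinal above the ranks of its immediate subtrees. Let $g^\alpha(v)$ be the sum of the values of the derivations from $v$ of rank less than $\alpha$. Then $g^0=0$, and $g^{\alpha+1}=F(g^\alpha)$ by \eqref{eq:step}. For a limit $\lambda$ we have $g^\lambda=\sup_{\alpha<\lambda}g^\alpha$, because each finite subsum of $g^\lambda(v)$ is a subsum of some $g^\alpha(v)$ with $\alpha<\lambda$. So the $g^\alpha$ are the stages of the least fixed-point iteration. For large $\alpha$, the stage $g^\alpha$ equals $\lfp(F)$ and takes all well-founded derivations into account.

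(2) Let $z(v)$ be the sum of the values of all derivations from $v$. By \eqref{eq:step}, $F(z)=z$. It remains to show that $g(v)\le z(v)$ for every fixed point $g$ and every $v$.

An \emph{$n$-prefix} is defined like a derivation from $v$, except that its nodes at depth $n$ have a type but no rule and no children. These nodes form its \emph{frontier}, which has at most $\kappa$ elements and may be empty. We regard $n$ as part of the prefix. The prefixes are the nodes of a weighted tree whose root is the $0$-prefix. The children of an $n$-prefix $t$ are the $(n+1)$-prefixes $t'$ obtained by choosing a rule for every frontier node of $t$, and $c_{t'}$ is the product of the chosen coefficients. In particular, a prefix with empty frontier has one child, of weight $1$.

Let $w(p)$ be the type of a frontier node $p$ of $t$, and put $x_t:=\prod_p g(w(p))$. Since $g=F(g)$, $\kappa$-distributivity gives
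\[
x_t=\prod_p\ \sum_{u\in U_{w(p)}}c_u\prod_{\ell\in L_u}g(v_{u,\ell})=\sum_{t\to t'}c_{t'}x_{t'}.
\]
The infinite paths from the root correspond to the derivations from $v$. By (C1), the product of the weights on such a path is the value of the derivation. The path law now yields $g(v)=x_\varepsilon\le y_\varepsilon=z(v)$.
\end{proof}

\subsection{Proof trees}

An \emph{evaluation tree} for $\psi$ has the root $\psi$ and grows by the following rules.
\begin{itemize}
\item At $\phi\lor\vartheta$ one disjunct is chosen as the only child. At $\exists x\,\phi(x)$ one element $a\in A$ is chosen, and the only child is $\phi(a)$.
\item The children of $\phi\land\vartheta$ are both conjuncts. The children of $\forall x\in B\,\phi(x)$ are the $\phi(b)$, one for each $b\in B$.
\item The only child of $[\fp\,R\bar x.\,\phi](\bar a)$ is $\phi(\bar a)$. The same holds for a node $R\bar a$ whose variable is bound by this fixed point.
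\item The $\tau$-literals, equalities and inequalities are leaves.
\end{itemize}
Different choices give different trees. An evaluation tree is \emph{winning} if, on each infinite branch, the outermost variable $R$ for which nodes $R\bar a$ occur infinitely often is bound by $\gfp$. These trees are the winning strategies in the usual model-checking game. Their set $W(\psi)$ depends on $A$ but not on $\pi$.

Let $\pi(\Tt)$ be the product of the values of all leaves of $\Tt$. A \emph{proof tree} is a winning tree with $\pi(\Tt)\ne0$, and $T(\psi)$ is the set of proof trees. The sum in (SPT) does not change if it is taken over $W(\psi)$. We say that (SPT) holds in $\Semi$ for a class of sentences and universes if it holds for them under all $\Semi$-interpretations.

\begin{theorem}[Sum of Proof Trees]\label{thm:main}
Let $\Semi$ be a complete semiring and $\kappa$ an infinite cardinal.
\begin{enumerate}
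\item {\rm(SPT)} holds for {\rm posLFP} at width at most $\kappa$ if, and only if, $\Semi$ is $\kappa$-distributive. The same is true for {\rm FO}.
\item If $\Semi$ is absorptive, then {\rm(SPT)} holds for {\rm LFP} at width at most $\kappa$ if, and only if, $\Semi$ is $\kappa$-distributive and satisfies the path law.
\end{enumerate}
Both equivalences also hold for sentences with ordinary quantifiers on all universes, with strong distributivity in place of $\kappa$-distributivity.
\end{theorem}

\begin{proof}
Assume the respective laws. We prove $\pi\ext\psi=\sum_{\Tt\in W(\psi)}\pi(\Tt)$ by induction on $\psi$, for all vocabularies and interpretations at once.
\begin{itemize}
\item A literal has one evaluation tree, and this tree has the value of the literal.
\item If $\psi$ is a disjunction or an existential formula, then $W(\psi)$ is in value-preserving bijection with the disjoint union of the sets $W(\psi_i)$, where $\psi_i$ ranges over the possible children. The claim follows from (C1).
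\item If $\psi$ is a conjunction or a universal formula with children $(\psi_i)_{i\in I}$, then $|I|\le\kappa$. A tree in $W(\psi)$ is a family of trees $\Tt_i\in W(\psi_i)$ and has the value $\prod_i\pi(\Tt_i)$. The claim follows from $\kappa$-distributivity.
\item Let $\psi=[\fp\,R\bar x.\,\phi](\bar a)$, and regard $\phi$ as a formula of vocabulary $\tau\cup\{R\}$. Call the evaluation trees of the sentences $\phi(\bar b)$ \emph{blocks}. For a block $u$, let $L_u$ be the set of its leaves of the form $R\bar b_{u,\ell}$, and let $c_u$ be the product of the values of its other leaves. Each node has at most $\kappa$ children, so $|L_u|\le\kappa$. The induction hypothesis for $\pi[R\mapsto g]$ says that
\[
F_\phi(g)(\bar b)=\sum_{u\in W(\phi(\bar b))}c_u\prod_{\ell\in L_u}g(\bar b_{u,\ell}).
\]
Thus $F_\phi$ is the operator of a $\kappa$-system whose rules are the winning blocks.

Take an evaluation tree $\Tt$ for $\psi$, remove its root, and cut the edge below each node $R\bar b$. This gives a tree of blocks, and the construction is bijective. By (C1), $\pi(\Tt)$ is the product of the coefficients of these blocks. An infinite branch of $\Tt$ either stays eventually in one block, or meets $R$ infinitely often. In the first case it satisfies the winning condition exactly when its tail does so in that block. In the second case $R$ is the outermost variable, so it satisfies the winning condition exactly when $\fp=\gfp$.

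Hence $W(\psi)$ corresponds to the set of all derivations from $\bar a$ if $\fp=\gfp$, and to the set of well-founded ones if $\fp=\lfp$. Proposition~\ref{prop:systems} gives the claim.
\end{itemize}

For the necessity of distributivity, let $(s_{ij})_{i\in I,j\in J_i}$ be given, and take a universe containing $I$ and all $J_i$. Put $\pi(Eij):=s_{ij}$ for $i\in I$ and $j\in J_i$, put $\pi(Eaa):=1$ for $a\notin I$, and give all other atoms the value $0$. For $\forall x\in I\,\exists y\,Exy$, and also for $\forall x\exists y\,Exy$, the identity (SPT) is the distributive law for $(s_{ij})$.

For the necessity of the path law, take the nodes of a weighted tree as the universe. Put $\pi(Ett'):=c_{t'}$ if $t\to t'$, and $\pi(Ett'):=0$ otherwise. Consider the sentence
\[
\mathsf{path}:=[\gfp\,Rx.\ \exists y(Exy\land Ry)](\varepsilon),
\]
which has no universal quantifier. Its value is $\gfp(\Phi)_\varepsilon$. Its evaluation trees are all winning and correspond to the infinite sequences of nodes starting at $\varepsilon$. Sequences that are not paths have value $0$, so the sum of the values is $y_\varepsilon$. By the Knaster--Tarski Theorem, $x\le\Phi(x)$ implies $x\le\gfp(\Phi)$. Thus (SPT) gives $x_\varepsilon\le y_\varepsilon$.
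\end{proof}

By Proposition~\ref{prop:omega}, the path law alone is necessary and sufficient for LFP at countable width. As a non-absorptive instance, Theorem~\ref{thm:main} shows that a $\{0,1\}$-valued interpretation in $\N^\infty$ counts the proof trees of any posLFP-sentence on any universe, with $\infty$ standing for infinitely many.

\section{Strong Distributivity and Idempotents}

We now look for the structure behind the two laws. In this section, $\Semi$ is fully continuous and absorptive. The \emph{infinitary power} $s^\infty:=\inf_n s^n$ equals $\prod_{i\in I}s$ for every infinite set $I$. Let $\Id(\Semi):=\{e:e\cdot e=e\}$.

\begin{lemma}\label{lem:idem}
\begin{enumerate}
\item $s^\infty$ is the greatest idempotent below $s$.
\item $\Id(\Semi)$ is a complete lattice whose joins and meets are the sums and products of $\Semi$.
\item If $p=pu_i$ for all $i\in I$, then $p=p\prod_{i\in I}u_i$.
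\end{enumerate}
\end{lemma}

\begin{proof}
By (C1), $s^\infty$ and all products of idempotents are idempotent. An idempotent below all factors of a product is below all finite subproducts, and hence below the product. For idempotents $e_j$ we have $\sum_j e_j=\sum_j e_j^2\le(\sum_j e_j)^2\le\sum_j e_j$. This proves (1) and (2). Claim (3) is clear for finite $I$ and follows in general by continuity.
\end{proof}

We say that $\Semi$ satisfies the \emph{power law} if $(\sum_j s_j)^\infty=\sum_j s_j^\infty$ for all families $(s_j)$. The inequality $\ge$ always holds.

\begin{theorem}\label{thm:idem}
For a fully continuous absorptive semiring $\Semi$, the following are equivalent.
\begin{enumerate}
\item {\rm(SPT)} holds for {\rm FO} on all universes.
\item $\Semi$ is strongly distributive.
\item $\Id(\Semi)$ is completely distributive and $\Semi$ satisfies the power law.
\end{enumerate}
\end{theorem}

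\begin{proof}
Theorem~\ref{thm:main} gives the equivalence of (1) and (2). Assume (2). Restricted to idempotents, this is complete distributivity. Given $(s_j)_{j\in J}$, choose an infinite set $I$ with $|I|>|J|$. Every $f:I\to J$ takes some value infinitely often, so
\[
\Bigl(\sum_{j\in J} s_j\Bigr)^\infty=\prod_{i\in I}\sum_{j\in J}s_j=\sum_{f:I\to J}\ \prod_{i\in I}s_{f(i)}\le\sum_{j\in J}s_j^\infty.
\]

Now assume (3). Let $I$ be infinite, $d_i:=\sum_{j\in J_i}s_{ij}$ and $p:=\prod_{i\in I}d_i$. We first show that $p$ is bounded by a sum of products in which almost all factors are idempotent:
\begin{equation}\label{eq:almost}
p\le\sum_{I_0\subseteq I\text{ finite}}\ \prod_{i\in I_0}d_i\cdot\prod_{i\notin I_0}d_i^\infty.
\end{equation}
For infinite $K\subseteq I$ put $u_K:=\sum_{k\in K}d_k$. For each finite $I_0\subseteq I$ there is some $k\in K\setminus I_0$, and therefore
\[
p\le d_k\prod_{i\in I_0}d_i\le u_K\prod_{i\in I_0}d_i.
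\]
Taking the infimum over $I_0$ gives $p=pu_K$. Two applications of Lemma~\ref{lem:idem}(3) give $p=p\prod_K u_K^\infty$, where $K$ ranges over all infinite subsets of $I$. By the power law and complete distributivity,
\[
\prod_K u_K^\infty=\prod_K\sum_{k\in K}d_k^\infty=\sum_g\prod_K d_{g(K)}^\infty,
\]
where $g$ ranges over the functions with $g(K)\in K$ for all such $K$. The complement $I_0$ of the range of such a function is finite, since otherwise $g(I_0)\in I_0$. As products of idempotents are meets, $\prod_K d_{g(K)}^\infty=\prod_{i\notin I_0}d_i^\infty$. Multiplying by $p$ and using $p\le\prod_{i\in I_0}d_i$, we obtain \eqref{eq:almost}.

By the power law, $d_i^\infty=\sum_j s_{ij}^\infty$. In each summand of \eqref{eq:almost} we can therefore expand the finite product by (C3), and the other product by complete distributivity. The summand becomes
\[
\sum_f\ \prod_{i\in I_0}s_{if(i)}\cdot\prod_{i\notin I_0}s_{if(i)}^\infty\ \le\ \sum_f\prod_{i\in I}s_{if(i)}.
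\]
Since sums are suprema, this proves (2).
\end{proof}

\section{From First-Order Logic to Fixed-Point Logic}

\subsection{A Non-Zero Value without a Proof Tree}

\begin{theorem}\label{thm:counter}
There is a strongly distributive, fully continuous absorptive semiring $\M$ and an $\M$-interpretation $\pi$ on a countable universe such that $\pi\ext{\mathsf{path}}\ne0$, although $\mathsf{path}$ has no proof tree for $\pi$.
\end{theorem}

In $\M$, the identity (SPT) thus holds for FO on all universes and, by \cite{DGNT}, for LFP on all finite universes. It fails for LFP on a countable one.

\begin{proof}
Let $\mathcal F$ be the semiring of Lebesgue measurable functions $f:[0,1)\to[0,1]$, modulo equality almost everywhere, with pointwise maximum as addition and pointwise multiplication. By the standard theorem on essential suprema, $\mathcal F$ is a complete lattice in which the supremum or infimum of a family is the pointwise supremum or infimum of a countable subfamily. Given a non-empty chain $C$, an element $s$ and an operation $\circ$, one countable subchain realises the suprema and infima of both $C$ and $s\circ C$. So full continuity can be checked pointwise, and $\mathcal F$ is fully continuous and absorptive.

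For $a\in[0,1]$, let $\chi_a$ be the indicator function of $[0,a)$ and let $b_a(r):=\min(1,2^{a-r})$. We say that $f\in\mathcal F$ has \emph{level} $a$ if
\[
\chi_a\le f\le b_a.
\]
Since $b_a^\infty=\chi_a$ almost everywhere, this implies $f^\infty=\chi_a$. In particular the level is unique, and we denote it by $\lev(f)$. Let $\M$ consist of the functions that have a level. It contains $0$ and $1$. The maps $a\mapsto\chi_a$ and $a\mapsto b_a$ preserve non-empty suprema and infima, and $\chi_a\chi_{a'}=\chi_{\min(a,a')}$. Hence $\M$ is closed under suprema, infima and multiplication, with
\begin{equation}\label{eq:levels}
\lev(\sup_j f_j)=\sup_j\lev(f_j),\quad \lev(\inf_j f_j)=\inf_j\lev(f_j),\quad \lev(fg)=\min(\lev(f),\lev(g)).
\end{equation}
It follows that $\M$ is fully continuous and absorptive. Its idempotents are the $\chi_a$, so $\Id(\M)\cong[0,1]$ is completely distributive. The power law follows from \eqref{eq:levels} and $f^\infty=\chi_{\lev(f)}$. By Theorem~\ref{thm:idem}, $\M$ is strongly distributive.

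Consider the binary tree of half-open dyadic intervals. Its root is $[0,1)$, and the children of an interval are its two halves. For a node $t=[a,a+\delta)$ and a child $t'$ of $t$, define
\[
x_t(r):=\begin{cases}1&\text{if }r<a,\\4^{-\delta}&\text{if }r\in t,\\0&\text{otherwise,}\end{cases}
\qquad\qquad
c_{t'}(r):=\begin{cases}1&\text{if }r<a,\\2^{-\delta}&\text{if }r\in t',\\0&\text{otherwise.}\end{cases}
\]
Both functions have level $a$, because $b_a\ge2^{-\delta}$ on $t$. The product $c_{t'}x_{t'}$ is $1$ on $[0,a)$, it is $2^{-\delta}4^{-\delta/2}=4^{-\delta}$ on $t'$, and it is $0$ elsewhere. Taking the maximum over the two children gives $x=\Phi(x)$. Let $\pi$ be the interpretation associated with this weighted tree in the proof of Theorem~\ref{thm:main}. Then $\pi\ext{\mathsf{path}}\ge x_\varepsilon$, which is the constant function $1/4$.

On the other hand, let $\varepsilon=t_0\to t_1\to\cdots$ be an infinite path. The intersection of these intervals contains at most one point. Every other $r$ lies in $t_n\setminus t_{n+1}$ for some $n$, and then $c_{t_{n+1}}(r)=0$. Hence $\prod_{n\ge1}c_{t_n}=0$ in $\M$, and all evaluation trees have value $0$.
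\end{proof}

The two laws are therefore independent, since we shall see in Sect.~\ref{sec:linear} that $\mathbb V$ satisfies the path law and is not strongly distributive.

\subsection{A Characterization}

In the example, the idempotents form the unit interval. We show that this interval is present, as a quotient, in every example. A \emph{complete homomorphism} of complete lattices preserves all joins and meets. An element $e$ of a complete lattice is \emph{completely join-prime} if, whenever it lies below the join of a family, it lies below a member of that family.

\begin{lemma}\label{lem:prime}
Let $\Semi$ be fully continuous and absorptive and satisfy the power law. For a weighted tree, let $\Phi$ and $y$ be as in \eqref{eq:phi}, and let $x:=\gfp(\Phi)$. If $e$ is completely join-prime in $\Id(\Semi)$, then there is an idempotent $e'<e$ with $ex+y=e'x+y$.
\end{lemma}

\begin{proof}
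Let $u$ be the sum of all weights $c_t$ with $e\not\le c_t$. By the power law, $u^\infty$ is the sum of the corresponding $c_t^\infty$. None of these is above $e$, so $e\not\le u^\infty$. Thus $e':=eu^\infty$ is an idempotent strictly below $e$.

We first claim that $ex_t\le u+y_t$ for all $t$. Suppose that this fails at $t$. Since $x=\Phi(x)$, some child $t'$ satisfies $c_{t'}ex_{t'}\not\le u+y_t$. Then $c_{t'}\not\le u$, so $e\le c_{t'}$ by the definition of $u$. The claim also fails at $t'$, because $c_{t'}(u+y_{t'})\le u+y_t$. Repeating this step yields an infinite path from $t$ whose weights are all above $e$. But then $y_t\ge e\ge ex_t$, a contradiction.

Let $x^\alpha$ be the stages of the greatest fixed-point iteration of $\Phi$, with $x^0=1$. We prove by induction that
\[
ex\le ux^\alpha+y.
\]
The case $\alpha=0$ is the claim above, and limit steps follow by continuity. For successor steps, note that $\Phi$ commutes with sums and with multiplication by a semiring element. Hence
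\[
ex=\Phi(ex)\le\Phi(ux^\alpha+y)=ux^{\alpha+1}+y.
\]
For large $\alpha$ we obtain $ex\le ux+y$. Multiplication by $e$ gives $ex\le u\cdot ex+y$, and by iteration $ex\le u^nex+y$ for all $n$. By continuity, $ex\le e'x+y$. As $e'\le e$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For a completely distributive lattice $L$ with $0\ne1$, the following are equivalent.
\begin{enumerate}
\item In every fully continuous absorptive semiring $\Semi$ with $\Id(\Semi)\cong L$, if {\rm(SPT)} holds for {\rm FO} on all universes, then it holds for {\rm LFP} on all universes.
\item There is no complete homomorphism from $L$ onto $[0,1]$.
\end{enumerate}
If {\rm(2)} fails, then {\rm(1)} has a counterexample in which $\mathsf{path}$ has a non-zero value and no proof tree on a countable universe.
\end{theorem}

\begin{proof}
Suppose that (1) fails in $\Semi$, and identify $L$ with $\Id(\Semi)$. By Theorems~\ref{thm:main} and~\ref{thm:idem}, the power law holds and the path law fails. So there is a weighted tree for which $x:=\gfp(\Phi)$ satisfies $x\not\le y$. For $g,h\in L$ define
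\[
g\sim h\quad:\Longleftrightarrow\quad gx+y=hx+y.
\]
Then $0\not\sim1$. The equivalence relation $\sim$ is compatible with arbitrary joins, since $(\sum_i g_i)x+y=y+\sum_i(g_ix+y)$. It is compatible with finite meets, since $kgx+y=k(gx+y)+y$. It is then compatible with arbitrary meets, because continuity gives
\[
\Bigl(\prod_{i\in I}g_i\Bigr)x+y=\inf_{I_0\subseteq I\text{ finite}}\Bigl(\Bigl(\prod_{i\in I_0}g_i\Bigr)x+y\Bigr).
\]
Thus $L/{\sim}$ is a non-trivial image of $L$ under a complete homomorphism, and so it is completely distributive. By Raney's theorem \cite{Raney}, the complete homomorphisms onto complete chains separate the elements of a completely distributive lattice. We obtain a complete homomorphism $\theta$ from $L$ onto a non-trivial complete chain $C$ which is constant on the classes of $\sim$.

We claim that $C$ is densely ordered. Otherwise there are $a<b$ in $C$ with nothing in between. Let $e$ be the meet of all $g\in L$ with $\theta(g)\ge b$. Then $e\le g$ if, and only if, $\theta(g)\ge b$. If $e\le\sum_i g_i$, then the values $\theta(g_i)$ are not all below or equal to $a$, so $e\le g_i$ for some $i$. Hence $e$ is completely join-prime. Lemma~\ref{lem:prime} gives $e'<e$ with $e'\sim e$. But then $\theta(e')\ge b$ and so $e\le e'$, a contradiction.

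By density, we can choose a strictly increasing family $(d_q)_{q\in\mathbb Q\cap(0,1)}$ in $C\setminus\{0,1\}$. Define $\rho:C\to[0,1]$ by
\[
\rho(d):=\sup\{q:d_q<d\}=\inf\{q:d<d_q\}.
\]
The first expression shows that $\rho$ preserves joins, and the second that it preserves meets. Since $\rho(d_q)=q$, it is onto. So $\rho\circ\theta$ refutes (2).

Conversely, let $\theta$ be a complete homomorphism from $L$ onto $[0,1]$. With $\M$ from Theorem~\ref{thm:counter}, put
\[
\Semi:=\{(e,f)\in L\times\M:\theta(e)=\lev(f)\}.
\]
By \eqref{eq:levels}, this is a subsemiring of $L\times\M$ closed under all suprema and infima. It is therefore fully continuous and absorptive. We have $(e,f)^\infty=(e,\chi_{\theta(e)})$, so $\Id(\Semi)\cong L$, and the power law holds in both components. By Theorem~\ref{thm:idem}, (SPT) holds for FO on all universes.

Let $\sigma(a)$ be the meet of all $e$ with $\theta(e)\ge a$. Then $\sigma$ is monotone, $\theta(\sigma(a))=a$ and $\sigma(0)=0$. In the dyadic tree, replace each of the functions $f=x_t$ and $f=c_t$ by $(\sigma(\lev(f)),f)\in\Semi$. The equation $x=\Phi(x)$ also holds in the first component, since $\lev(x_t)=\lev(c_{t'})\le\lev(x_{t'})$ for $t\to t'$. The product along any infinite path from the root is $(0,0)$, as the first weight on the path has level $0$. So $\mathsf{path}$ has no proof tree, while its value is at least $x_\varepsilon=(0,1/4)\ne0$.
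\end{proof}

Condition (2) holds, for example, whenever there are fewer than $2^{\aleph_0}$ idempotents.

\section{Applications}\label{sec:app}

\subsection{Confidence, Cost and Access Control}\label{sec:linear}

\begin{proposition}\label{prop:linear}
Every linearly ordered, fully continuous absorptive semiring satisfies the path law.
\end{proposition}

\begin{proof}
Suppose that $x\le\Phi(x)$ and $y_\varepsilon<x_\varepsilon$. Choose $z$ strictly between these two elements if this is possible, and put $z:=y_\varepsilon$ otherwise. If a sum is greater than $z$, then so is one of its terms. Starting from $x_\varepsilon>z$, we can therefore choose a path $\varepsilon\to t_1\to t_2\to\cdots$ with $c_{t_1}\cdots c_{t_n}x_{t_n}>z$ for all $n$. All partial products $c_{t_1}\cdots c_{t_n}$ are then greater than $z$. Their infimum is at least $z$ in the first case, and at least $x_\varepsilon$ in the second. In both cases it is greater than $y_\varepsilon$, although it is a term of the sum $y_\varepsilon$.
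\end{proof}

\begin{corollary}
In a linearly ordered, fully continuous absorptive semiring, {\rm(SPT)} holds for {\rm LFP} at countable width. It holds on all universes if, and only if, the power law holds, as it does in min-max semirings on complete chains. In $\mathbb V$, $\mathbb T$ and $\mathbb L$, it holds for {\rm LFP} on a universe $A$ if, and only if, $A$ is at most countable.
\end{corollary}

\begin{proof}
The first claim follows from Propositions~\ref{prop:omega} and~\ref{prop:linear} and Theorem~\ref{thm:main}. The second follows with Theorem~\ref{thm:idem}, since complete chains are completely distributive.

Let $A$ be uncountable and work in $\mathbb V$ or $\mathbb L$. Choose distinct $b_1,b_2,\ldots\in A$, put $\pi(Eab_n):=1-1/n$ for all $a\in A$, and give all other atoms the value $0$. Then $\forall x\exists y\,Exy$ has value $1$. Every evaluation tree has a leaf of value $0$, or infinitely many leaves of the same value $1-1/n$. So all evaluation trees have value $0$. The result for $\mathbb T$ follows by isomorphism.
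\end{proof}

The negative part involves only first-order logic, and we claim no novelty for it. It rests on the known failure of the power law in these semirings, which is also exploited in \cite{BDGP}. The positive part says, for instance, that the tropical value of an LFP-sentence on a countable universe is the infimum of the total costs of its winning strategies.

\subsection{Finitely Many Annotations}

\begin{proposition}\label{prop:acc}
In a fully continuous absorptive semiring without infinite strictly ascending sequences, {\rm(SPT)} holds for {\rm LFP} on all universes.
\end{proposition}

\begin{proof}
Absorption gives $(s+t)^{2n}\le s^n+t^n$, so $(s+t)^\infty=s^\infty+t^\infty$ by continuity. Every sum equals a finite subsum, and hence the power law holds.

For idempotents $e_{ij}$, let $p:=\prod_{i\in I}\sum_j e_{ij}$ and $q:=\sum_f\prod_{i\in I} e_{if(i)}$, and suppose that $p\not\le q$. Choose an idempotent $z\ge q$ that is maximal with $p\not\le z$. For each $i$ there is some $f(i)$ with $e_{if(i)}\not\le z$, and maximality gives $p\le z+e_{if(i)}$. Since $p$ is idempotent, multiplying these inequalities yields $p\le z+\prod_{i\in I_0}e_{if(i)}$ for every finite $I_0\subseteq I$. By continuity, $p\le z+\prod_{i\in I}e_{if(i)}=z$, a contradiction. So the lattice of idempotents is completely distributive.

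This lattice has no complete homomorphism onto $[0,1]$, because the map $\sigma$ from the proof of Theorem~\ref{thm:dichotomy} would be strictly increasing. Now apply Theorems~\ref{thm:idem} and~\ref{thm:dichotomy}.
\end{proof}

\begin{corollary}
Let $\Semi$ be any fully continuous absorptive semiring, and let $\pi$ be an $\Semi$-interpretation, on any universe, that takes only finitely many values. Then {\rm(SPT)} holds for $\pi$ and all {\rm LFP}-sentences.
\end{corollary}

\begin{proof}
We use the semiring $\Sinf[X]$ of generalized absorptive polynomials over a finite set $X$. By \cite{DGNT}, it is fully continuous and absorptive, and every map $X\to\Semi$ extends to a semiring homomorphism $h:\Sinf[X]\to\Semi$ that preserves suprema and infima of non-empty chains. Its order is that of the upward closed subsets of $(\N^\infty)^X$ under inclusion. By Dickson's Lemma, $(\N^\infty)^X$ is a well-quasi-order, so Proposition~\ref{prop:acc} applies to $\Sinf[X]$.

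Take one indeterminate for each value of $\pi$, so that $\pi=h\circ\pi_0$ for an $\Sinf[X]$-interpretation $\pi_0$. The map $h$ preserves arbitrary sums and products. By induction on formulae, and on the stages of each fixed point, $\pi\ext\psi=h(\pi_0\ext\psi)$. Also $\pi(\Tt)=h(\pi_0(\Tt))$ for all evaluation trees. It remains to apply $h$ to (SPT) for $\pi_0$.
\end{proof}

\subsection{Provenance Tracking with Infinitely Many Tokens}

Gr\"adel and Tannen \cite{GT} track facts and their negations by complementary tokens $p$ and $\bar p$ with $p\bar p=0$. Theorem~\ref{thm:main} does not assume full continuity, which allows us to do the same with arbitrarily many tokens.

Let $X$ be any set and $\bar X$ a disjoint copy. A \emph{monomial} is a map $m:X\cup\bar X\to\N^\infty$ such that, for each $p\in X$, one of $m(p)$ and $m(\bar p)$ is $0$. Monomials are ordered pointwise. Let $\mathbb U[X,\bar X]$ consist of the upward closed sets of monomials. Sums are unions, and
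\[
\prod_{i\in I}P_i:=\Bigl\{m:\ \sum_{i\in I}m_i\le m\text{ for some choice of }m_i\in P_i\Bigr\},
\]
where exponents are added in $\N^\infty$. The unit is the set of all monomials. A token $z$ is identified with $\{m:m(z)\ge1\}$, so that $p\bar p=0$.

Condition (C1) holds because it holds for sums in $\N^\infty$ and every map below a monomial is a monomial. Condition (C2) is clear. To choose $m_i\in\bigcup_jP_{ij}$ for all $i$ is to choose a function $f$ and elements $m_i\in P_{if(i)}$. This gives strong distributivity, and in particular (C3). So $\mathbb U[X,\bar X]$ is a strongly distributive, complete absorptive semiring.

\begin{corollary}
Let $\pi$ be a $\mathbb U[X,\bar X]$-interpretation, on any universe, that maps each literal to a token, to $0$ or to $1$, and let $\psi$ be an {\rm LFP}-sentence. A monomial $m$ belongs to $\pi\ext\psi$ if, and only if, some proof tree for $\psi$ uses each token $z$ at most $m(z)$ times. Here all infinite multiplicities are read as $\infty$.
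\end{corollary}

\begin{proof}
The claim is (SPT) for $\pi$, so by Theorem~\ref{thm:main} it suffices to check the path law. Let $x\le\Phi(x)$ and $m_0\in x_\varepsilon$. Recursively we find a path $\varepsilon\to t_1\to t_2\to\cdots$ and monomials $k_n\in c_{t_n}$ and $m_n\in x_{t_n}$ with $k_n+m_n\le m_{n-1}$. Then $k_1+\dots+k_n\le m_0$ for all $n$, and hence $\sum_n k_n\le m_0$. Thus $m_0\in\prod_n c_{t_n}\subseteq y_\varepsilon$.
\end{proof}

\section{Further Questions}

Theorem~\ref{thm:main} is exact for a bound on the width, and for the class of all universes. For a bound on the size of the universe it gives a sufficient condition, since our two laws involve sums of arbitrary length. We do not know whether the path law for countable trees suffices for LFP on countable universes. Further, we have treated greatest fixed points only in absorptive semirings. Without absorption the identity fails in its present form: in $\N^\infty$ the sentence $[\gfp\,Rx.\,Rx](a)$ has value $\infty$, but its only proof tree has value $1$.

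\end{document}
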